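# Directional Convergence of Gradient Methods for Definable Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the weights of a neural net trained by gradient flow converge in direction whenever the loss is locally Lipschitz and definable in an o-minimal structure. Neither homogeneity nor separability is needed, so the result covers biases, residual connections, normalization layers and softmax attention, from any initialization. The total angle traversed is bounded by a constant that depends only on the architecture, the loss function and the sample size. The same bound proves Thom's gradient conjecture in every o-minimal structure, both at a finite point and at infinity. For smooth losses, we also prove that diverging gradient descent iterates converge in direction below the usual stability threshold. The proof treats the entire weight vector as one exponentially weight normalized node, and applies Green's theorem to the planar curve traced by its log-scale and the loss.

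## 1 Introduction

The inductive bias of a training algorithm is usually described through the point to which it converges. In classification there is often no such point, because the weights diverge. The object of study is then the limit of $w(t)/\|w(t)\|$, and one first has to know that this limit exists.

Early analyses of deep nets assumed that it does. Ji and Telgarsky (2020) proved it for homogeneous nets that have fit the data, and listed the removal of homogeneity and the passage to discrete time as open problems. Cai et al. (2025) solved these for nets that are close to homogeneous. Both arguments rest on a monotone normalized margin, and no such quantity is known for a general architecture. Without architectural assumptions, the question becomes the gradient conjecture of Thom, at infinity, for functions built from exponentials. To our knowledge this case was open, even at a finite point.

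Our starting point is an identity of Morwani and Ramaswamy (2022): under exponential weight normalization (EWN), a node with weights $w_u$ follows ordinary gradient flow with learning rate $\|w_u\|^2$. We use it in reverse. If all the weights form a single node, that factor only changes the clock. Every gradient flow path is therefore an EWN path, and we prove convergence in that setting.

**Our Contributions.**

- We show that the direction variable of a definable gradient flow with one log-scale has uniformly bounded length (Theorem 2).
- We deduce directional convergence for all definable nets, including non-smooth ones, and the gradient conjecture in all o-minimal structures (Theorem 3 and Corollary 4).
- We extend the result to diverging gradient descent iterates, with a sharp step size threshold (Theorem 5).
- We show that weights and gradients align in an integrated sense, and that directional convergence can be as slow as any iterated logarithm (Propositions 6 and 7).

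## 2 Related Work

Three lines of work bear on this paper: inductive bias, normalization, and the geometry of gradient trajectories.

### 2.1 Inductive Bias

Soudry et al. (2018) proved convergence to the maximum margin direction for linear models. Gunasekar et al. (2018) and Nacson et al. (2019) characterized limit directions of deeper models, assuming that they exist. Lyu and Li (2020) characterized the limit points for homogeneous nets. They also gave a smooth homogeneous model whose direction does not converge, so smoothness alone is insufficient.

Ji and Telgarsky (2020) proved convergence for definable homogeneous nets once the exponential or logistic loss is small. Cai et al. (2025) treated gradient flow and gradient descent for near-homogeneous nets under a strong separability condition. In those settings the limit is also known to be a KKT direction of a margin problem, a question we do not address. Tarzanagh et al. (2023) proved directional convergence for one attention layer under conditions on the data or the initialization. Kranz et al. (2025) showed, for fully connected nets with common smooth activations, that gradient flow either converges or tends to infinity.

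### 2.2 Normalization

Salimans and Kingma (2016) introduced weight normalization and mentioned its exponential form. Morwani and Ramaswamy (2022) analyzed that form for smooth homogeneous nets. Besides the identity above, they showed that directional convergence of the gradient implies that of the growing nodes on which the limit is non-zero. We make no assumption on the direction of the gradient.

### 2.3 The Gradient Conjecture

Thom conjectured that if a gradient trajectory of an analytic function converges to $z$, then the secants $(w(t)-z)/\|w(t)-z\|$ converge. Kurdyka, Mostowski and Parusiński (2000) proved this. Kurdyka and Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to all o-minimal structures in dimension two. Grandjean (2007) treated semialgebraic functions at infinity. Polynomially bounded structures exclude the exponential function, and with it the sigmoid and the softmax.

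We borrow three ideas from this literature:

- The split into radial and spherical derivatives is central in Kurdyka, Mostowski and Parusiński (2000).
- Comparing a trajectory with the points of smallest gradient on each level set goes back to Kurdyka (1998), and is the method of D'Acunto and Kurdyka (2021).
- Our Lemma 8 is a relative of the $w_f$ condition of Kurdyka and Parusiński (1994).

The earlier proofs construct a bounded function that is monotone along the trajectory. Our new step is to use instead a planar differential form that need not be closed.

## 3 Problem Setup

Fix an o-minimal structure on the real field. This is a class of *definable* subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. A family of maps is definable if it is jointly definable in its argument and its parameter.

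Every such structure extends to one that contains $\exp$ and the antiderivatives of its continuous functions of one variable (Speissegger, 1999). We work in that extension. ReLU, sigmoid, tanh, GELU, softmax, layer and batch normalization, cross-entropy and all their compositions are then definable.

The weights are $w\in\mathbb R^d$. The loss $\mathcal L$ is defined on an open set $U$, and $D(w)$ is a set of generalized gradients at $w$. A *gradient flow path* is a locally absolutely continuous curve in $U$ with
$$\dot w(t)\in -D(w(t))\quad\text{for almost every } t .$$
Gradient descent is the iteration $w_{k+1}=w_k-\eta\nabla\mathcal L(w_k)$.

A function $f$ and a set-valued map $D$ on a set $S$ *obey the chain rule* if the following holds for every absolutely continuous curve $x:[0,T]\to S$. The function $f\circ x$ is absolutely continuous, and for almost every $t$,
$$(f\circ x)'(t)=\langle p,\dot x(t)\rangle\quad\text{for all }p\in D(x(t)).$$

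EWN with a single node writes $w=e^\alpha v$ with $\|v\|=1$. The loss and its generalized gradients become
$$F(\alpha,v)=\mathcal L(e^\alpha v),\qquad G(\alpha,v)=\Big\{(a,b)=\big(\langle g,w\rangle,\ \|w\|(I-vv^\top)g\big):g\in D(w)\Big\}.\tag{1}$$

## 4 Directional Convergence

We begin with the single-node case of Theorem 1 of Morwani and Ramaswamy (2022), read backwards. All proofs are in the appendix.

**Theorem 1.** *Along a gradient flow path with $w(t)\neq0$,*
$$(\dot\alpha,\dot v)\in-\|w\|^{-2}\,G(\alpha,v)\quad\text{for almost every }t.$$
*If $(\mathcal L,D)$ obeys the chain rule, so does $(F,G)$.*

### 4.1 Assumptions

**Assumptions on the loss and architecture.**

- **(A1)** $U$, $\mathcal L$ and $D$ form a definable family. The parameter may include the training data.
- **(A2)** For each value of the parameter, $(\mathcal L,D)$ obeys the chain rule.

Assumption (A2) holds for any $C^1$ function with its gradient. It also holds for any locally Lipschitz definable function on $\mathbb R^d$ with its Clarke subdifferential (Davis et al., 2020, Theorem 5.8). The Clarke subdifferentials of a definable family again form a definable family.

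**Gradient flow.** No assumption is made on the trajectory.

**Gradient descent.**

- **(B1)** $\mathcal L$ is definable, $C^2$ on $\mathbb R^d$ and bounded below.
- **(B2)** There are $\kappa<2$ and $r>0$ such that, for all large $k$, we have $\eta\|\nabla^2\mathcal L\|\le\kappa$ within distance $r$ of the segment $[w_k,w_{k+1}]$.
- **(B3)** $\|w_k\|\to\infty$.

For a loss with a $\beta$-Lipschitz gradient, (B2) holds whenever $\eta<2/\beta$.

### 4.2 Convergence of the weights

The first result concerns flows with one log-scale. Here $v$ need not lie on a sphere.

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^n$ be bounded and definable. Consider a definable family of pairs $(F,G)$ that are defined on subsets of $\mathbb R\times\mathcal M$ and obey the chain rule. There is a constant $C$, depending only on the family, such that every locally absolutely continuous solution of $(\dot\alpha,\dot v)\in-G(\alpha,v)$ satisfies $\int\|\dot v\|\,dt\le C$.*

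For example, unit-norm embeddings trained with a learnable temperature $e^\alpha$ converge under any definable $C^1$ loss. Theorems 1 and 2 together give the main result.

**Theorem 3.** *Under (A1) and (A2), there is a constant $C$, depending only on the family, with the following property. For every parameter value, every $z\in\mathbb R^d$, and every gradient flow path on an interval $I$ that avoids $z$,*
$$\int_I\left\|\frac{d}{dt}\,\frac{w(t)-z}{\|w(t)-z\|}\right\|dt\le C .$$

**Corollary 4.**

1. *Suppose the training loss is locally Lipschitz in the weights and jointly definable in the weights and the data. Then every Clarke gradient flow path on $[0,\infty)$ is eventually equal to $0$ or converges in direction.*
2. *Let $f$ be a $C^1$ function on an open subset of $\mathbb R^d$, definable in any o-minimal structure. If a gradient trajectory of $f$ tends to a point $z$ without reaching it, then $(w(t)-z)/\|w(t)-z\|$ converges. If it tends to infinity, then $w(t)/\|w(t)\|$ converges.*

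Theorem 3 also applies to a reparameterized model in its own coordinates. For instance, if the vector of log-scales of a multi-node EWN net tends to infinity in norm, then it converges in direction. The next theorem covers discrete time.

**Theorem 5.** *Under (B1)–(B3), the gradient descent directions $v_k=w_k/\|w_k\|$, defined for large $k$, satisfy $\sum_k\|v_{k+1}-v_k\|<\infty$. In particular they converge.*

The constant $2$ in (B2) cannot be increased. For $\mathcal L(w)=w^2/2$ and $\eta>2$, the iterates diverge with alternating signs.

### 4.3 Alignment of weights and gradients

**Proposition 6.** *Assume (A1) and (A2), and let $w(t)\ne0$, $t\ge0$, be a gradient flow path with $\|w(t)\|\to\infty$. Let $\vartheta(s)$ be the angle between $w$ and $\dot w$ at the first time that $\log\|w\|=s$. Then $\vartheta(s)$ is defined and less than $\pi/2$ for almost every $s>\log\|w(0)\|$, and*
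$$\int_{\log\|w(0)\|}^\infty\tan\vartheta(s)\,ds\le C,$$
*where $C$ is the constant of Theorem 3.*

## 5 Convergence Rates

By Theorem 3, the direction can move by $\epsilon$ on at most $C/\epsilon$ disjoint time intervals. No rate in $t$ holds at this level of generality. Write $\log_j$ for the $j$-fold logarithm.

**Proposition 7.** *For each $j\ge1$ there is a positive, smooth, definable loss on a half-plane with a gradient flow path such that $\|w(t)\|\sim\log t$, while the distance from $w(t)/\|w(t)\|$ to its limit is asymptotic to $1/\log_{j+1}t$.*

## 6 Proof Sketch

We outline Theorem 2. Project the trajectory to the plane by recording the log-scale $\alpha$ and the loss $\ell$.

First, any two points with the same $(\alpha,\ell)$ have nearly the same radial derivative. Outside a set of scales of finite measure,
$$|a-\bar a|\le\omega(\alpha)\big(\|b\|+\|\bar b\|\big),\qquad \int\omega<\infty .$$

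Next, over each $(\alpha,\ell)$ choose a reference point $(v^*,a^*,b^*)$ that nearly minimizes $\|b\|+\omega|a|$, and let $M$ be slightly larger than the infimum. Along the flow, $\dot\ell=-a^2-\|b\|^2$ and $\dot\alpha=-a$. Hence
$$-\frac{\dot\ell-a^*\dot\alpha}{M}=\frac{\|b\|^2+a(a-a^*)}{M}.$$
The right side is at least a constant multiple of $\|\dot v\|=\|b\|$, up to an error of order $\omega|\dot\alpha|$.

Finally, the chain rule at the reference point gives
$$\frac{d\ell-a^*d\alpha}{M}=\sum_i\frac{b_i^*}{M}\,dv_i^* .$$
Each term has the form $f\,dh$ with $f$ and $h$ bounded and definable. Its exterior derivative is the Jacobian of $(f,h)$, whose absolute integral is finite by o-minimality. The loss is monotone, so the projected trajectory cannot wind around a region repeatedly. Green's theorem therefore bounds the integral of $f\,dh$ along it. The error term is handled by a second form of the same kind.

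## 7 Conclusion

Directional convergence of gradient flow follows from definability and the chain rule. Homogeneity and separability help to identify the limit, but they are not needed for it to exist.

Several questions remain. Our constant is not explicit. We do not prove that the gradient converges in direction, or that a neuron does when its norm is negligible compared with $\|w\|$. We also do not treat stochastic gradients, or optimizers such as Adam and Muon, whose analysis by Gronich and Vardi (2026) uses directional convergence as an assumption.

## Appendix A. Proof of Theorem 1

Along an absolutely continuous curve, $\dot w=e^\alpha(\dot\alpha v+\dot v)$ with $\dot v\perp v$. By (1), $g=e^{-\alpha}(av+b)$ with $b\perp v$. So $\dot w=-g$ is equivalent to $(\dot\alpha,\dot v)=-e^{-2\alpha}(a,b)$. Moreover $\langle g,\dot w\rangle=a\dot\alpha+\langle b,\dot v\rangle$, which transfers the chain rule. ∎

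## Appendix B. Proof of Theorem 2

Every definable object below depends definably on the parameter of the family. "Bounded" means uniformly in that parameter, and $K$ denotes a constant that depends only on the family. We use four standard facts (van den Dries and Miller, 1996, Section 4).

- **(O1)** Sets and functions given by first-order formulas, such as infima and derivatives, are definable. A point can be chosen definably from each member of a definable family of non-empty sets.
- **(O2)** Given finitely many definable functions of $(\alpha,\ell)$, the plane splits into boundedly many cells on which they are $C^2$. Each cell either lies in a line $\ell=\text{const}$, or is a graph $\{\alpha=p(\ell),\ \ell\in J\}$, or is a band $\{p(\ell)<\alpha<q(\ell),\ \ell\in J\}$. Here $J$ is an open interval, and $p,q$ are $C^2$ (for a band, possibly identically infinite). The cells depend definably on the parameter.
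- **(O3)** A definable function of one variable is $C^1$ and monotone on the intervals left after removing boundedly many points. If it is bounded, the integral of its absolute derivative is therefore at most $K$.
- **(O4)** The members of a definable family of sets have boundedly many connected components.

A *gauge* is a definable function $\omega:\mathbb R\to[0,\infty)$ such that $\omega\le\|h'\|_1$ outside a finite set, for some bounded definable map $h:\mathbb R\to\mathbb R^m$. Gauges are integrable by (O3). Sums, maxima, translates and fixed positive multiples of gauges are gauges.

Let $\xi=P\,d\alpha+Q\,d\ell$, where $P$ and $Q$ are definable and possibly discontinuous. For a planar curve $\gamma=(\alpha,\ell)$, write $\xi(\dot\gamma)=P(\gamma)\dot\alpha+Q(\gamma)\dot\ell$. Call $\xi$ *tame* if there are bounded definable functions $f_1,h_1,\dots,f_m,h_m$ on the plane such that
$$\xi(\dot\gamma)=\sum_i(f_i\circ\gamma)\,(h_i\circ\gamma)'$$
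almost everywhere along every definable $C^1$ curve $\gamma$.

Tame forms are closed under addition and under multiplication by bounded definable functions. If $\omega$ is a gauge, then $\omega(\alpha)\,d\alpha$ is tame: take $f_i=\omega\,\mathrm{sign}(h_i')/\|h'\|_1$, and $f_i=0$ where this is undefined.

For $(F,G)$ as in Theorem 2, define the fibre
$$Z(\alpha,\ell)=\{(v,a,b):F(\alpha,v)=\ell,\ (a,b)\in G(\alpha,v)\}.$$
The following lemmas are proved in Appendix F.

**Lemma 8.** *There is a gauge $\omega_0\le1$ such that, whenever $\omega_0(\alpha)<1$,*
$$|a-\bar a|\le\omega_0(\alpha)\big(\|b\|+\|\bar b\|\big)$$
*for every $\ell$ and all $(v,a,b),(\bar v,\bar a,\bar b)\in Z(\alpha,\ell)$.*

**Lemma 9.** *Let $\xi$ be tame. There is a constant $K$ such that $\big|\int_0^T\xi(\dot\gamma)\,dt\big|\le K$ for every $T$ and every absolutely continuous curve $\gamma=(\alpha,\ell)$ on $[0,T]$ that satisfies the following:*

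- *$\ell$ is non-increasing;*
- *$\dot\alpha=0$ almost everywhere on $\{\dot\ell=0\}$;*
- *$\xi(\dot\gamma)$ is integrable.*

The curve in Lemma 9 need not be definable.

**Lemma 10.** *Fix $c\in(0,1]$ and a gauge $\omega_1\le c/4$. There is a constant $C$ with the following property. Let $(\alpha,\ell)$ be absolutely continuous on $[0,T]$ and let $Y\ge0$ be measurable. Suppose that for almost every $t$, some $(v,a,b)\in Z(\alpha(t),\ell(t))$ satisfies*
$$\dot\ell-a\dot\alpha\le-cY^2+\omega_1(\alpha)|\dot\alpha|Y,\tag{P1}$$
$$\|b\|\le3Y+\omega_1(\alpha)|\dot\alpha|,\tag{P2}$$
$$|a+\dot\alpha|\le\omega_1(\alpha)\big(|\dot\alpha|+Y\big).\tag{P3}$$
*Then $\int_0^TY\,dt\le C$.*

**Proof of Theorem 2.** Put $\ell=F(\alpha,v)$, $(a,b)=-(\dot\alpha,\dot v)$ and $Y=\|\dot v\|$. The chain rule gives $\dot\ell-a\dot\alpha=-Y^2$. So (P1)–(P3) hold with $c=1$ and $\omega_1=0$. Lemma 10 gives the same bound on every compact time interval, and hence on the whole interval. ∎

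## Appendix C. Proof of Theorem 3 and Corollary 4

Add $z$ to the parameter and translate, so that $z=0$. On each compact time interval, the change of time $t\mapsto\int^t\|w\|^{-2}$ is a $C^1$ diffeomorphism. It preserves the length of $v$, and by Theorem 1 it turns the path into a solution of $(\dot\alpha,\dot v)\in-G(\alpha,v)$. Theorem 2, with $\mathcal M$ the unit sphere, proves Theorem 3.

A curve of finite length on the sphere converges, which gives part 2 of the corollary.

For part 1, the chain rule gives $\frac{d}{dt}\mathcal L(w)=-\|\dot w\|^2$. If $w$ vanishes at two times, it therefore vanishes between them. So $w$ is eventually zero or eventually non-zero, and Theorem 3 applies in the second case. ∎

## Appendix D. Proof of Theorem 5

Write $g=\nabla\mathcal L(w)$ and $H=\nabla^2\mathcal L(w)$, and take $D(w)=\{g\}$ in (1). We construct a planar curve to which Lemma 10 applies. The index $k$ is large throughout.

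**Step 1: the Hessian is small in the radial direction.** For $\alpha\ge0$, let
$$\omega_2(\alpha)=\sup\{\|Hv\|:\ w=e^\alpha v,\ \|v\|=1,\ \|g\|\le1,\ \|H\|\le2/\eta\}.$$
Put $\omega_2=0$ if the set is empty or $\alpha<0$.

Where $\omega_2>0$, choose definably a point $v(\alpha)$ in this set with $\|Hv\|\ge\omega_2/2$, and let $g(\alpha)$ be the gradient there. Outside a finite set, $g'=e^\alpha H(v+v')$. Hence
$$\omega_2\le2\|g'\|+(4/\eta)\|v'\|.$$
Both $g(\alpha)$ and $v(\alpha)$ are bounded, so $\omega_2$ is a gauge. Being definable and integrable, it is eventually non-increasing and tends to $0$.

**Step 2: one iteration.** By (B2),
$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\eta(1-\kappa/2)\|g_k\|^2,$$
so $g_k\to0$ by (B1).

Put $\tau=\eta e^{-2\alpha_k}$ and $\Delta=\alpha_{k+1}-\alpha_k$. The update reads
$$e^\Delta v_{k+1}=(1-\tau a_k)v_k-\tau b_k,$$
where $\tau|a_k|$ and $\tau\|b_k\|$ are at most $\eta e^{-\alpha_k}$.

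Thus $v_{k+1}$ is reached from $v_k$ along a unit-speed great circle arc $v(s)$, $0\le s\le\rho$, that starts in the direction of $-b_k$. The arc is a single point if $b_k=0$. We have $\tan\rho=\tau\|b_k\|/(1-\tau a_k)$ and $e^{2\Delta}=(1-\tau a_k)^2+\tau^2\|b_k\|^2$. Therefore
$$\tau\|b_k\|=(1+o(1))\rho,\qquad|\Delta+\tau a_k|=O(e^{-\alpha_k})\,(|\Delta|+\rho).\tag{2}$$

**Step 3: estimates on a sector.** Consider the points $w=e^\alpha v(s)$ with $\alpha$ between $\alpha_k$ and $\alpha_{k+1}$, and $s\in[0,\rho]$. This sector has diameter $O(\|g_k\|)$, which tends to $0$. So $\|g\|\le1$ and $\eta\|H\|\le\kappa$ on it. With $n=v'(s)$ and $\Pi=I-vv^\top$,
$$\partial_\alpha a=\|w\|^2\langle Hv,v\rangle+a,\qquad\partial_sa=\|w\|^2\langle Hv,n\rangle+\|w\|\langle g,n\rangle,$$
$$\partial_\alpha b=\|w\|^2\Pi Hv+b,\qquad\partial_sb=\|w\|^2\Pi Hn-\|w\|\langle g,n\rangle v-an .$$
Let $\mu=2\eta\big(\omega_2(\alpha_k-1)+e^{-\alpha_k}\big)$. On the sector,
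$$\tau|\partial_\alpha a|,\ \ \tau|\partial_sa|,\ \ \tau\|\partial_\alpha b\|\le\mu,\qquad\tau\|\partial_sb\|\le\kappa+o(1).\tag{3}$$

We have $\partial_sF=\langle b,n\rangle$. Since $n'=-v\perp b$, we also have $\partial_s^2F=\langle\partial_sb,n\rangle$. At $s=0$, (3) gives $\tau\partial_sF\le-\tau\|b_k\|+\mu|\Delta|$. Put $c=(2-\kappa)/4$. By Taylor's theorem and (2),
$$\tau\big(F(\alpha,v_{k+1})-F(\alpha,v_k)\big)\le-c\rho^2+\mu|\Delta|\rho.\tag{4}$$

**Step 4: the planar curve.** Assign to iteration $k$ a time interval of length $\tau$, on which $x$ runs linearly from $0$ to $1$. Set
$$\alpha=\alpha_k+x\Delta,\qquad\ell=(1-x)F(\alpha,v_k)+xF(\alpha,v_{k+1}),\qquad Y=\rho/\tau .$$
These pieces join into a continuous, piecewise $C^1$ curve $(\alpha,\ell)$.

By the intermediate value theorem, at each time some $s\in[0,\rho]$ satisfies $F(\alpha,v(s))=\ell$. This gives a point $(v,a,b)\in Z(\alpha,\ell)$ in the sector. Also
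$$\dot\ell=\frac{F(\alpha,v_{k+1})-F(\alpha,v_k)}{\tau}+\hat a\,\dot\alpha,$$
where $\hat a$ is a convex combination of the radial derivatives at $(\alpha,v_k)$ and $(\alpha,v_{k+1})$. By (3), $|\hat a-a|\le\mu Y$. Now (2)–(4) give
$$\dot\ell-a\dot\alpha\le-cY^2+2\mu|\dot\alpha|Y,\qquad\|b\|\le3Y+\mu|\dot\alpha|,\qquad|a+\dot\alpha|\le O(\mu)\,(|\dot\alpha|+Y).$$

So (P1)–(P3) hold with $\omega_1(\alpha)=C_1\big(\omega_2(\alpha-2)+e^{-\alpha}\big)$ for a suitable constant $C_1$. Redefine $\omega_1$ to be $0$ below a large threshold. It is then a gauge bounded by $c/4$, and by (B3) the curve eventually stays above the threshold.

Iteration $k$ contributes $\rho\ge\|v_{k+1}-v_k\|$ to $\int Y\,dt$, so Lemma 10 completes the proof. ∎

## Appendix E. Proof of Propositions 6 and 7

**Proposition 6.** The function $\alpha$ is locally absolutely continuous, so it maps null sets, and the set $\{\dot\alpha=0\}$, to null sets. Hence for almost every $s$, the path is differentiable with $\dot\alpha>0$ at the first time that $\alpha=s$. At that time, $\tan\vartheta(s)=\|\dot v\|/\dot\alpha$. The one-dimensional area formula gives
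$$\int\tan\vartheta(s)\,ds\le\int\sum_{t:\,\alpha(t)=s}\frac{\|\dot v(t)\|}{|\dot\alpha(t)|}\,ds\le\int\|\dot v\|\,dt\le C.\qquad∎$$

**Proposition 7.** For $x$ larger than a suitable constant, let $\psi(x)=x/\log_jx$ and
$$\mathcal L(x,y)=\exp\Big(-x-\frac{\psi'(x)}{1+\psi'(x)^2}\,\big(y-\psi(x)\big)\Big).$$
On the graph of $\psi$, we have $-\nabla\mathcal L=e^{-x}(1,\psi')/(1+\psi'^2)$. So a path that starts on the graph stays on it. Since $\psi'\to0$, we get $e^{x(t)}\sim t$. The angle between $w(t)$ and $(1,0)$ is $\arctan(1/\log_jx)\sim1/\log_{j+1}t$. ∎

## Appendix F. Lemma Proofs

### F.1 Proof of Lemma 8

Let $\omega_0(\alpha)$ be the infimum of the $\theta\in[0,1)$ for which $|a-\bar a|\le\theta(\|b\|+\|\bar b\|)$ holds for every $\ell$ and all pairs in $Z(\alpha,\ell)$. Put $\omega_0=1$ if there is no such $\theta$. This function is definable and satisfies the stated inequality. It remains to show that it is a gauge.

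Where $\omega_0(\alpha)>0$, use (O1) to choose $\ell(\alpha)$ and two points of $Z(\alpha,\ell(\alpha))$ with
$$|a-\bar a|>\tfrac12\omega_0\big(\|b\|+\|\bar b\|\big).$$
Elsewhere set $v=\bar v=0$.

Apply the chain rule along the $C^1$ pieces of $\alpha\mapsto(\alpha,v(\alpha))$ and $\alpha\mapsto(\alpha,\bar v(\alpha))$. On $\{\omega_0>0\}$ it gives
$$a+\langle b,v'\rangle=\ell'=\bar a+\langle\bar b,\bar v'\rangle$$
outside a null set. The exceptional set is definable, and hence finite.

Thus $|a-\bar a|\le(\|v'\|+\|\bar v'\|)(\|b\|+\|\bar b\|)$. The strict inequality above forces $\|b\|+\|\bar b\|>0$, so $\omega_0\le2(\|v'\|+\|\bar v'\|)$. The map $2(v,\bar v)$ is bounded and definable, as required. ∎

### F.2 Proof of Lemma 9

Apply (O2) to $P$, $Q$ and all the $f_i,h_i$. It suffices to bound the integral over the times spent in one cell. Because $\ell(t)$ is monotone, every Borel function $\varphi\ge0$ satisfies
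$$\int\varphi(\ell(t))\,|\dot\ell|\,dt\le\int\varphi(\ell)\,d\ell.\tag{5}$$

**Cells in a line $\ell=\text{const}$.** At almost every time in such a cell, $\dot\ell=0$ and hence $\dot\alpha=0$. The contribution is zero.

**Graphs $\alpha=p(\ell)$.** At almost every time on the graph, $\dot\alpha=p'(\ell)\dot\ell$. So $\xi(\dot\gamma)=e_p(\ell)\dot\ell$, where $e_p=Pp'+Q$ is evaluated on the graph. The graph is a definable curve, so tameness gives
$$e_p(\ell)=\sum_if_i(p(\ell),\ell)\,\frac{d}{d\ell}h_i(p(\ell),\ell).$$
By (O3), $\int|e_p|\,d\ell\le K$. By (5), the integral of $|\xi(\dot\gamma)|$ over the times on the graph is at most $K$.

**Bands.** Let $B=\{p<\alpha<q,\ \ell\in J\}$. Applying tameness to coordinate segments and using continuity gives, on $B$,
$$P=\sum_if_i\,\partial_\alpha h_i,\qquad Q=\sum_if_i\,\partial_\ell h_i .$$
Consequently
$$\partial_\alpha Q-\partial_\ell P=\sum_i\det\frac{\partial(f_i,h_i)}{\partial(\alpha,\ell)}.$$
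A point where the Jacobian of $(f_i,h_i)$ is non-zero is isolated in its fibre. By (O4), each fibre contains boundedly many such points. The image of $(f_i,h_i)$ is bounded, so the area formula gives
$$\iint_B|\partial_\alpha Q-\partial_\ell P|\le K.\tag{6}$$

The curve may enter and leave $B$ infinitely often, and derivatives may blow up at the boundary. We therefore work in smaller bands. For $\nu\in(0,1/2)$, choose finite $C^2$ functions $p<p_\nu<q_\nu<q$, definable jointly in $\nu$, with $p_\nu\to p$ and $q_\nu\to q$ as $\nu\to0$. For finite $p,q$, take $p+\nu(q-p)$ and $q-\nu(q-p)$. If only $q$ is infinite, take $p+\nu$ and $p+1/\nu$. The other cases are similar. All constants below are independent of $\nu$.

On $B$, define
$$\Psi(\alpha,\ell)=\int_{p_\nu(\ell)}^\alpha P(\alpha',\ell)\,d\alpha'.$$
This function is $C^1$. By (O3), with $\ell$ as an additional parameter, $|\Psi|\le K$. Differentiation gives $\xi=d\Psi+R\,d\ell$, where
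$$R(\alpha,\ell)=e_{p_\nu}(\ell)+\int_{p_\nu(\ell)}^\alpha(\partial_\alpha Q-\partial_\ell P)\,d\alpha'.$$
By (6) and the estimate for graphs, $|R(\alpha,\ell)|\le\varphi(\ell)$ for a function $\varphi$ with $\int_J\varphi\le K$.

Fix a compact interval $J'\subset J$. On the time interval where $\ell(t)\in J'$, let $\tilde\gamma$ be the curve $\gamma$ with $\alpha$ clamped to $[p_\nu(\ell),q_\nu(\ell)]$. It is absolutely continuous and stays in a compact subset of $B$. The bounds on $\Psi$ and $R$, together with (5), give
$$\Big|\int\xi(\dot{\tilde\gamma})\,dt\Big|\le K.$$

The times that $\tilde\gamma$ spends on the graphs of $p_\nu$ and $q_\nu$ contribute at most $K$ in absolute value, by the estimate for graphs. At every other time, $\tilde\gamma$ agrees locally with $\gamma$. So the integral of $\xi(\dot\gamma)$ over
$$\{t:\ \ell\in J',\ p_\nu(\ell)<\alpha<q_\nu(\ell)\}$$
is bounded independently of $\nu$ and $J'$. Let $\nu\to0$ and $J'\uparrow J$. Dominated convergence gives the bound for $B$. ∎

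### F.3 Proof of Lemma 10

Put $\omega=\max(\omega_0,\omega_1)\le1$ and $\epsilon=c^2/15000$. Call a scale $\alpha$ *good* if $\omega(\alpha)\le\epsilon$, and *bad* otherwise. Let $\delta>0$ be an additional parameter of the family, so that no constant depends on it.

**Step 1: a tame form.** Where $Z(\alpha,\ell)$ is non-empty, let
$$M=\delta+\inf_{(v,a,b)\in Z(\alpha,\ell)}\big(\|b\|+\omega|a|\big).$$
Choose definably $(v^*,a^*,b^*)\in Z(\alpha,\ell)$ with $\|b^*\|+\omega|a^*|\le M$.

At a good scale, all points of $Z(\alpha,\ell)$ with $\|b\|<|a|$ have the same sign of $a$. Otherwise Lemma 8 would give $|a|+|\bar a|\le\omega(\|b\|+\|\bar b\|)<|a|+|\bar a|$. Let $\sigma(\alpha,\ell)$ be this common sign, or $0$ if there are no such points. Define
$$\xi=\begin{cases}\dfrac{d\ell-a^*d\alpha}{M}+\dfrac{38}{c}\,\sigma\omega\,d\alpha&\text{at good scales},\\[2ex]\dfrac{d\ell}{M}&\text{at bad scales},\end{cases}$$
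and put $\xi=0$ where $Z$ is empty.

A definable curve in $\{Z\neq\emptyset\}$ has the piecewise $C^1$ lift $(\alpha,v^*)$, on which $F=\ell$. The chain rule along the lift gives
$$\frac{\dot\ell-a^*\dot\alpha}{M}=\Big\langle\frac{b^*}{M},\dot v^*\Big\rangle .$$
Both $b^*/M$ and $v^*$ are bounded, so $(d\ell-a^*d\alpha)/M$, extended by zero, is tame. The form $\xi$ differs from it by a bounded definable multiple of $\omega\,d\alpha$, because $|a^*|/M\le1/\omega\le\omega/\epsilon^2$ at bad scales. Hence $\xi$ is tame.

**Step 2: estimates at all scales.** Let $\gamma=(\alpha,\ell)$ be the given curve, and write $A=|\dot\alpha|$ and $X=\omega A$. By (P1), (P3) and $\omega_1\le c/4$,
$$\dot\ell\le-A^2-cY^2+\omega_1(A^2+2AY)\le-\tfrac c4(A+Y)^2.\tag{7}$$
By (P2) and (P3), $\|b\|\le3Y+X$ and $|a|\le2A+Y$. Therefore $M\le4(X+Y)+\delta$. For any $y\ge0$, the inequality $(y-M/4)^2\ge0$ then gives
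$$\frac{y^2}{M}\ge\frac y2-\frac M{16}\ge\frac y2-\frac{X+Y}4-\delta.\tag{8}$$

We claim that, for almost every $t$,
$$-\xi(\dot\gamma)\ge\frac c{32}\,Y-\delta.\tag{9}$$

**Step 3: bad scales.** Use (7), and (8) with $y=A+Y$. Since $X\le A$, we get $-\dot\ell/M\ge\frac c{16}(A+Y)-\delta$. This implies (9).

**Step 4: good scales.** Lemma 8 gives $|a-a^*|\le\omega(\|b\|+\|b^*\|)$. Together with (P1), this yields
$$-(\dot\ell-a^*\dot\alpha)\ge cY^2-XY-X(3Y+X+M)\ge\frac c2Y^2-\frac9cX^2-XM.\tag{10}$$

The same inequality from Lemma 8 gives
$$\omega|a|\le\omega|a^*|+\omega^2\|b^*\|+\omega^2\|b\|\le M+\omega^2(3Y+X).$$
By (P3), $X\le\omega|a|+\omega X+\omega^2Y$. As $\omega\le1/8$, these two bounds imply $X\le2M+\omega Y$. Multiplying by $X$ and using $2\omega XY\le X^2+\omega^2Y^2$, we obtain
$$X^2\le4MX+\omega^2Y^2 .$$
Substitute this into (10) and use $9\omega^2/c\le c/4$. Then (8) with $y=Y$ gives
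$$-\frac{\dot\ell-a^*\dot\alpha}{M}\ge\frac c4\,\frac{Y^2}M-\frac{37}cX\ge\frac c{16}Y-\frac{38}cX-\delta.\tag{11}$$

The second term of $\xi$ compensates for the term in $X$. There are two cases.

- If $A>6Y$, then $\|b\|<(\frac12+\omega)A$ and $|a+\dot\alpha|\le2\omega A$. So $|a|>\|b\|$, and $\sigma=\mathrm{sign}(a)=-\mathrm{sign}(\dot\alpha)$. Hence $-\sigma\omega\dot\alpha=X$.
- If $A\le6Y$, then $X\le6\omega Y$. Hence $-\sigma\omega\dot\alpha\ge-X\ge X-12\omega Y$.

In both cases $-\sigma\omega\dot\alpha\ge X-12\omega Y$. Adding $38/c$ times this inequality to (11) gives
$$-\xi(\dot\gamma)\ge\Big(\frac c{16}-\frac{456\,\omega}{c}\Big)Y-\delta .$$
Since $\omega\le c^2/15000$, this proves (9).

**Step 5: integration.** By (7), $\ell$ is non-increasing and $\dot\alpha=0$ almost everywhere on $\{\dot\ell=0\}$. Inequality (7) also shows that $(A+Y)^2$ is integrable.

Definable functions are Borel, so $\xi(\dot\gamma)$ is measurable. We have $1/M\le1/\delta$. At good scales, Lemma 8 gives
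$$\frac{|a^*|}{M}\le1+\frac{|a|+\|b\|}{\delta}\le1+\frac{4(A+Y)}{\delta}.$$
So $\xi(\dot\gamma)$ is integrable, and Lemma 9 applies. Integrating (9),
$$\frac c{32}\int_0^TY\,dt\le K+\delta T .$$
The constant $K$ does not depend on $\delta$, on $T$ or on the curve. Letting $\delta\to0$ proves the lemma with $C=32K/c$. ∎
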